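# Asynchronous TeamLTL over Infinite Data: Decidability under Set Semantics and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study asynchronous TeamLTL, under the set semantics of Kontinen, Sandström and Virtema, on traces that carry values from an infinite data domain. There, dependence atoms quantify over arbitrary functions on the domain. We show that model checking is nevertheless decidable, and NEXPTIME-complete, for recursive programs that copy, guess and compare natural numbers, integers or rationals, without arithmetic. Temporal operators, splitting and dependence atoms may be nested freely, and finitely many arbitrary downward closed dependencies may be added. For atoms of bounded arity the problem is EXPTIME-complete, and PSPACE-complete without recursion. The proof uses Milliken's tree theorem to replace the quantified functions by finitely described ones. We also establish two limits. Adding inclusion, independence or nonemptiness atoms makes the problem undecidable, and over the reals a single instance is equivalent to the continuum hypothesis.

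## 1 Introduction

Linear temporal logic (LTL) describes the executions of a system one at a time. Many security requirements instead compare executions, and are therefore *hyperproperties* [4]. HyperLTL [3] specifies them by quantifying over traces. TeamLTL [14] evaluates a formula on a whole set of traces, called a *team*, and borrows atoms from dependence logic [23]. The central one is the dependence atom $\mathrm{dep}(\bar y;z)$, which says that $z$ is a function of $\bar y$ throughout the team.

Decidable team logics for hyperproperties have been hard to find. In the synchronous setting, Lück [15] showed that Boolean negation leads to third-order arithmetic. Virtema et al. [25] obtained undecidability from inclusion atoms and Boolean disjunction, and decidability for a left-flat fragment. Kontinen, Sandström and Virtema [12] then introduced a set-based, or *lax*, semantics for asynchronous TeamLTL. Under it, model checking with unrestricted Boolean disjunction is PSPACE-complete.

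These results concern propositional traces and finite Kripke structures. In that setting a dependence atom abbreviates a finite case distinction. Indeed, the lax logic with Boolean disjunction expresses only positive Boolean combinations of trace properties [12, 13]. But the inputs and outputs of programs are often identifiers, keys or timestamps. Over such data the same syntax says much more:

- $\mathsf G(\neg\mathit{done}\lor\mathrm{dep}(l;o))$ says that the final output is determined by the public input $l$, however long the computations take. With a $k$-fold disjunction of the atom, it allows $k$ outputs per input.
- $\mathsf G\,\mathrm{dep}(i_1,i_2;o)\lor\mathsf G\,\mathrm{dep}(i_2,i_3;o)$, an example from [12], splits the executions into two modes with different information flows. Such a disjunction cannot in general be tested on subteams of bounded size [11].
- $\mathsf G(\neg\mathit{req}\lor\mathsf F(\mathit{grant}\land\mathrm{dep}(\mathit{client};\mathit{resource})))$ says that there is one allocation of resources to clients such that every request is followed by a grant that respects it.

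These formulae assert the existence of functions on an infinite set, subject to safety and liveness constraints. The functions need not be definable, and a formula may fail although it holds over every finite set of data values (Example 8).

**Our contribution.** We prove that model checking remains decidable for recursive programs over a class of data domains that we call *tree-presented*. The class contains $(\mathbb N,=)$, $(\mathbb N,<)$, $(\mathbb Z,<)$ and $(\mathbb Q,<)$, each with finitely many constants. To our knowledge, this is the first decidability result for a temporal team logic with data-valued dependence atoms. For comparison, HyperLTL model checking is undecidable for pushdown systems even without data [18].

The theorem also covers any finite set of downward closed dependencies, whether or not they are definable in some logic. Conversely, adding a dependency that violates downward closure at a finite relation gives undecidability, once the values in that relation are named by constants. Table 1 summarises the results.

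| Atoms | Systems | Model checking | Reference |
|---|---|---|---|
| none | finite Kripke structures | PSPACE-complete | [12] |
| dep of bounded arity | non-recursive, tree-presented data | PSPACE-complete | Thm. 12 |
| dep of bounded arity | recursive, tree-presented data | EXPTIME-complete | Thm. 12 |
| dep | recursive or not, tree-presented data | NEXPTIME-complete | Thm. 12 |
| dep with inclusion, independence or nonemptiness | non-recursive, any infinite data domain | undecidable | Thm. 15 |
| dep | non-recursive, over $\mathbb R$ | one instance is independent of ZFC | Thm. 16 |

*Table 1. Asynchronous TeamLTL with Boolean disjunction under set semantics.*

**Related work.** Our first normal form extends the disjunctive normal form of [12], in the spirit of the translation of dependence logic into existential second-order logic [23]. Making second-order witnesses homogeneous in order to decide their existence goes back to Ramsey [19]. The closest algorithmic result is due to Klin et al. [10], who solve infinite definable constraint systems in which each constraint is finite. There, compactness yields solutions definable from an order. Compactness also holds for universal dependence logic [1]. It fails in the presence of $\mathsf F$, so we need a homogeneous copy of the entire domain. We obtain it by the method of Laver and Devlin for colourings of $\mathbb Q$ (see [8, 22]), using Milliken's theorem [16].

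Ordinary LTL over ordered data was treated by Demri and D'Souza [6]. Our analysis of infinite runs adapts the stretching loops of Kartzow and Weidner [9]. Recursion is handled by standard saturation (cf. [2, 5]).

## 2 Preliminaries

A *data domain* $\mathbb D$ is a structure with an infinite universe $D$ and finitely many relations, including equality. Finitely many elements are named by constants, which we treat as singleton unary relations. Among them are two distinct elements $0$ and $1$. An *embedding* of $\mathbb D$ is an injection $D\to D$ that preserves and reflects all relations.

Given variables $\bar x=(x_1,\dots,x_k)$, a *state* is an element of $D^k$, and a *trace* $t$ is an infinite sequence of states. We write $t[i]$ for its state at position $i\ge0$ and $t[i,\infty]$ for the suffix starting there. A proposition $p$ is a variable with values in $\{0,1\}$. We write $p$ and $\neg p$ for $p=1$ and $p=0$.

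A *program* $K$ consists of four quantifier-free formulae $\theta_{\rm init},\theta_{\rm int},\theta_{\rm call},\theta_{\rm ret}$. A configuration is a pair of a state and a stack of states. The steps are

$$
\begin{aligned}
(a,\gamma)&\to(b,\gamma)&&\text{if }\theta_{\rm int}(a,b),\\
(a,\gamma)&\to(b,\gamma a)&&\text{if }\theta_{\rm call}(a,b),\\
(a,\gamma c)&\to(b,\gamma)&&\text{if }\theta_{\rm ret}(a,c,b).
\end{aligned}
$$

A *run* is an infinite sequence of steps from some $(a,\varepsilon)$ with $\theta_{\rm init}(a)$. The set $\mathrm{Traces}(K)$ consists of the state sequences of runs. As the formulae are quantifier-free, embeddings map $\mathrm{Traces}(K)$ into itself.

The program is *non-recursive* if $\theta_{\rm call}$ and $\theta_{\rm ret}$ are $\bot$. Control locations can be coded by propositions. Thus programs encode Kripke structures and pushdown systems with polynomial overhead.

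### Shapes and stretchings

Let $B=\{0,1\}^*$, and let $s\sqcap s'$ be the longest common prefix of $s$ and $s'$. The *matrix* of $\bar s\in B^n$ has rows $s_1,\dots,s_n$, padded with $\#$ to length $1+\max_j|s_j|$. We read it as a word of columns, indexed by *levels* $0,1,\dots$

The *critical levels* of $\bar s$ are the numbers $|s_j\sqcap s_{j'}|$, where $j=j'$ is allowed. List them as $\ell_1<\dots<\ell_r$. We have $r\le 2n-1$, since $n$ nodes of a tree generate at most $2n-1$ nodes under meets. The matrix factors as

$$w_1c_1w_2c_2\cdots w_rc_r,$$

where $c_i$ is the column at level $\ell_i$. We call the $w_i$ the *blocks* of $\bar s$, and $c_1\cdots c_r$ its *shape*. There are $2^{O(n^2)}$ shapes of $n$-tuples.

A *stretching* is a map $h\colon B\to B$ such that, for some strictly increasing $\lambda\colon\mathbb N\to\mathbb N$ and all $s\in B$ and $b\in\{0,1\}$,

$$|h(s)|=\lambda(|s|)\qquad\text{and}\qquad h(s)b\text{ is a prefix of }h(sb).$$

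Stretchings are closed under composition and act on tuples componentwise. We have $|h(s)\sqcap h(s')|=\lambda(|s\sqcap s'|)$, and the column of $h(\bar s)$ at level $\lambda(\ell)$ is the column of $\bar s$ at level $\ell$. Hence stretchings preserve shapes.

Given a shape $c_1\cdots c_r$, call a column *$i$-neutral* if

- it has $\#$ exactly in the rows that have a $\#$ in $c_1\cdots c_{i-1}$, and
- it has equal entries in any two rows that agree in $c_1\cdots c_{i-1}$.

The following lemma is proved in Appendix A.

**Lemma 1.**

1. *The matrices of the tuples of shape $c_1\cdots c_r$ are exactly the words $w_1c_1\cdots w_rc_r$ in which each $w_i$ consists of $i$-neutral columns.*
2. *Suppose $\bar s'$ arises from $\bar s$ by inserting, for each $i$, some $i$-neutral columns into the $i$th block. Then $\bar s'=h(\bar s)$ for a stretching $h$. If all insertions are to the right of the column at level $\ell$, then $h$ can be chosen to fix all strings of length at most $\ell$.*

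Taking empty blocks, we see that the shape of $\bar s$ is itself the matrix of a tuple, which we denote by $\mathrm{sh}(\bar s)$. A set of tuples is *canonical* if membership in it depends only on the shape.

**Corollary 2.**

1. *Every $\bar s$ is the image of $\mathrm{sh}(\bar s)$ under a stretching.*
2. *If $\bar s$ and $\bar s'$ have the same shape, then $h(\bar s)=h'(\bar s')$ for some stretchings $h,h'$.*
3. *A set of tuples is canonical iff membership is preserved and reflected by all stretchings. In particular, the shape of a tuple determines the shapes of its subtuples.*

*Proof.* For (1), insert the blocks of $\bar s$ into $\mathrm{sh}(\bar s)$. For (2), if the blocks are $w_i$ and $w_i'$, both tuples stretch to the tuple with blocks $w_iw_i'$. Item (3) follows from (1) and the preservation of shapes. ∎

Let $B_r$ be the set of strings of length less than $r$. An *$r$-stretching* is a map $B_r\to B$ that satisfies the conditions on stretchings wherever they are defined. The images of these maps are the strong subtrees of $B$ of height $r$.

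**Theorem 3** (Milliken [16]; see [22, Chapter 6]). *For every $r\geq 1$ and every finite colouring of the $r$-stretchings, there is a stretching $e$ such that $e\circ g$ has the same colour for all $r$-stretchings $g$.*

We use the following standard consequence.

**Lemma 4.** *For every finite colouring $\chi$ of $B^n$ there is a stretching $e$ such that $\chi(e(\bar s))$ depends only on the shape of $\bar s$.*

*Proof.* Put $r=2n-1$, so that $\mathrm{sh}(\bar s)\in B_r^n$ for all $\bar s$. Colour an $r$-stretching $g$ by the function $\chi\circ g$ on $B_r^n$. Let $e$ be given by Theorem 3, with common colour $\chi_0$. Writing $\bar s=h(\mathrm{sh}(\bar s))$ and restricting $h$ to $B_r$ gives $\chi(e(\bar s))=\chi_0(\mathrm{sh}(\bar s))$. ∎

We also use *tagged tuples* $(\sigma,\bar s)$, where $\sigma$ comes from a finite set. Stretchings leave tags unchanged. The shape of a list of tagged tuples consists of the list of tags and the shape of the list of all strings involved. Corollary 2 carries over directly. So does Lemma 4, by colouring a tuple of strings with its colours under all choices of tags.

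## 3 Set-based Semantics for TeamLTL over Data

An $n$-ary *atom* over $\mathbb D$ is a set $A$ of $n$-ary relations on $D$. Formulae are generated by

$$\varphi::=\theta\mid A(\bar y)\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\varphi\sqcup\varphi\mid\mathsf X\varphi\mid\mathsf G\varphi\mid\varphi\,\mathsf U\,\varphi.$$

Here $\theta$ is a quantifier-free formula about the current state, $\bar y$ is a tuple of variables, and $\sqcup$ is Boolean disjunction. We put $\mathsf F\varphi:=\top\,\mathsf U\,\varphi$.

A *team* $T$ is a set of traces. Let $T(\bar y)$ be the set of values of $\bar y$ in the states $t[0]$ with $t\in T$. Below, $f$ and $f'$ assign nonempty subsets of $\mathbb N$ to traces. Put

$$T[f,\infty]=\{t[i,\infty]\mid t\in T,\ i\in f(t)\},\qquad T_f=\{t\in T\mid f(t)\ne\{0\}\}.$$

For $f'$ defined on $T_f$, write $f'<f$ if for all $t\in T_f$ we have $\min f'(t)\le\min f(t)$ and, when $f(t)$ is finite, all elements of $f'(t)$ are below $\max f(t)$.

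**Definition 5** (Lax semantics, after [12]).

$$
\begin{aligned}
T&\models\theta&&\iff t[0]\text{ satisfies }\theta\text{ for all }t\in T\\
T&\models A(\bar y)&&\iff T(\bar y)\in A\\
T&\models\varphi\land\psi&&\iff T\models\varphi\text{ and }T\models\psi\\
T&\models\varphi\sqcup\psi&&\iff T\models\varphi\text{ or }T\models\psi\\
T&\models\varphi\lor\psi&&\iff T=T_1\cup T_2\text{ for some }T_1\models\varphi\text{ and }T_2\models\psi\\
T&\models\mathsf X\varphi&&\iff\{t[1,\infty]\mid t\in T\}\models\varphi\\
T&\models\mathsf G\varphi&&\iff T[f,\infty]\models\varphi\text{ for all }f\\
T&\models\varphi\,\mathsf U\,\psi&&\iff\text{there is }f\text{ with }T[f,\infty]\models\psi\text{ such that}\\
&&&\qquad\quad T_f=\emptyset\text{ or }T_f[f',\infty]\models\varphi\text{ for all }f'<f.
\end{aligned}
$$

**Definition 6.** An atom $A$ is *hereditary* if it is nonempty and $S\in A$ whenever $\eta(S)\subseteq R$ for some $R\in A$ and some embedding $\eta$ of $\mathbb D$.

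Taking $\eta$ to be the identity shows that hereditary atoms are downward closed and contain $\emptyset$. There are two main sources of them.

- A *denial atom* is specified by a quantifier-free formula $\delta(\bar y_1,\dots,\bar y_m)$ with $m\ge1$. It contains $R$ iff no $\bar a_1,\dots,\bar a_m\in R$ satisfy $\delta$. The atom $\mathrm{dep}(\bar y;z)$ is specified by $\bar y_1=\bar y_2\land z_1\ne z_2$. Exclusion atoms and monotonicity constraints are further examples.
- A *dependency* is a nonempty atom $A$ such that $R\in A\iff\eta(R)\in A$ for all injections $\eta\colon D\to D$. Every downward closed dependency is hereditary. Examples are "$R$ is finite", "$R$ is well-founded", and "each value of $\bar y$ occurs with finitely many values of $z$".

We write $\mathrm{TeamLTL}^l(\mathcal A)$ for the logic with atoms from $\mathcal A$, and $\mathrm{Den}$ for the class of denial atoms. The specification of a denial atom counts towards the length of the formula. The *model checking problem* over $\mathbb D$ asks, given $K$ and $\varphi$, whether $\mathrm{Traces}(K)\models\varphi$.

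## 4 Normal Form Theorems

### 4.1 Witnesses

A *witness* $W$ for $\varphi$ selects one side of each occurrence of $\sqcup$, and a relation $R\in A$ for each occurrence of an atom $A(\bar y)$. Let $\varphi^W$ be obtained by keeping the selected sides and replacing each $A(\bar y)$ by the test $\bar y\in R$ on the current state. This is a classical LTL formula, evaluated on single traces.

**Theorem 7.** *Suppose that all atoms of $\varphi$ are nonempty and downward closed. Then $T\models\varphi$ iff there is a witness $W$ such that $t\models\varphi^W$ for all $t\in T$.*

*Proof.* We use induction on $\varphi$. Every subformula has a witness, and witnesses for disjoint subformula occurrences can be combined. This settles $\theta$, $\land$, $\sqcup$ and $\mathsf X$. For atoms, $T(\bar y)\in A$ iff $T(\bar y)\subseteq R$ for some $R\in A$.

Suppose $\varphi=\psi\lor\chi$. The witnesses for the two parts of a split combine into one for $T$. Conversely, given $W$, split $T$ into the traces satisfying $\psi^W$ and those satisfying $\chi^W$.

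Suppose $\varphi=\mathsf G\psi$. If $T\models\varphi$, apply the induction hypothesis to $T[f,\infty]$, where $f(t)=\mathbb N$ for all $t$. This gives a single $W$ such that all suffixes of all traces in $T$ satisfy $\psi^W$. Conversely, such a $W$ works for every $T[f,\infty]$.

Suppose $\varphi=\psi\,\mathsf U\,\chi$ holds in $T$ by means of $f$. For $t\in T_f$ put

$$f'(t)=\{j\mid j<i\text{ for some }i\in f(t)\}.$$

Then $f'<f$. The induction hypothesis gives a witness for $\chi$ on $T[f,\infty]$ and one for $\psi$ on $T_f[f',\infty]$. If $T_f=\emptyset$, the latter is arbitrary. For their combination $W$, each $t\in T$ satisfies $\chi^W$ at position $\min f(t)$ and $\psi^W$ at all earlier positions.

Conversely, suppose each $t\in T$ satisfies $\chi^W$ at some position $i_t$ and $\psi^W$ before it. Put $f(t)=\{i_t\}$. All members of $T[f,\infty]$ satisfy $\chi^W$. For every $f'<f$, all members of $T_f[f',\infty]$ satisfy $\psi^W$. The induction hypothesis gives $T\models\varphi$. ∎

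Set semantics is essential for this theorem. Under multiset semantics, the single trace $\{p\}\{q\}^\omega$ satisfies $\mathsf G(p\sqcup q)$ [12], but it satisfies neither $\mathsf Gp$ nor $\mathsf Gq$.

**Example 8.** Let $b$ be a proposition. By Theorem 7,

$$T\models\mathsf F\,\mathrm{dep}(\bar y;b)\iff\exists g\colon D^{|\bar y|}\to\{0,1\}\ \ \forall t\in T\colon\ t\models\mathsf F\,(g(\bar y)=b).\tag{1}$$

Each trace thus lists a possibly infinite clause about $g$, and the formula says that these clauses are jointly satisfiable.

Call a sequence $a_0,a_1,\dots$ in $D$ *restless* if $a_j\ne a_{j+1}$ for all $j$. A non-recursive program can list the clauses

$$g(a,a')=0\ \lor\ g(a',a)=0\quad(a\ne a'),\qquad\qquad\bigvee_j g(a_j,a_{j+1})=1\quad((a_j)\text{ restless}).$$

Any well-order of $D$ satisfies them. Over $(\mathbb Q,<)$, no definable relation does. Indeed, on an interval free of parameters, a definable asymmetric relation is empty, $<$ or $>$, and a monotone sequence refutes it.

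Now add the clauses $\bigvee_j g(a_j,a_{j+1})=0$ for all restless sequences. Over any finite set of values, a linear order is still a solution. Over an infinite set there is none, since Ramsey's theorem yields a sequence of distinct values on which $g(a_j,a_{j+1})$ is constant.

### 4.2 Canonical witnesses

Witnesses may therefore need more structure than $\mathbb D$ provides. We show that the binary tree provides enough.

**Definition 9.** A structure $\mathbb D$ is *tree-presented* if there are a finite set $\Sigma$, a number $d\ge1$ and a surjection $\pi\colon\Sigma\times B^d\to D$ under which every relation of $\mathbb D$, including equality, has a canonical preimage. The elements of $\Sigma\times B^d$ are called *names*. Given $\pi$, a relation on $D$ is *canonical* if its preimage is. A witness is canonical if all its relations are.

There are finitely many canonical relations of each arity. Each is described by a *table*, the set of shapes of its preimage.

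**Proposition 10.** *The structures $(\mathbb N,=)$, $(\mathbb N,<)$, $(\mathbb Z,<)$, $(\mathbb Q,<)$ and $(\omega^d,<)$ for finite $d\geq1$ are tree-presented. So is the countable equivalence relation with infinitely many classes, all infinite. Naming finitely many constants preserves the property.*

*Proof.* We use Corollary 2(3). Stretchings preserve and reflect comparisons of lengths. So for $\mathbb N$ we take $\pi(s)=|s|$. For $\mathbb Z$ we take $\pi(+,s)=|s|$ and $\pi(-,s)=-|s|-1$. For $\omega^d$ and the equivalence relation we use tuples of lengths.

For $\mathbb Q$, order $B$ by the first differing padded letter, with $0<\#<1$. This order is canonical. Sending $s$ to the binary fraction $0.s1$ is an isomorphism onto the dyadic rationals in $(0,1)$, and these are order-isomorphic to $\mathbb Q$.

To name a constant $\pi(u_0)$, let $L$ exceed the lengths of the strings in $u_0$. Extend the tag by one string $v$ of length at most $L$ for each coordinate. In a new name, the string $s$ in that coordinate stands for $v$ if $|v|<L$, and for $vs$ if $|v|=L$.

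Applying a stretching $h$ to new names amounts to applying to old names the stretching that fixes strings shorter than $L$ and maps $vs$ to $v\,h(s)$ for $|v|=L$. That stretching fixes $u_0$. Hence the old relations and equality with $\pi(u_0)$ are preserved and reflected. ∎

**Theorem 11.** *Let $\mathbb D$ be tree-presented, and let all atoms of $\varphi$ be hereditary. Then $\mathrm{Traces}(K)\models\varphi$ iff there is a canonical witness $W$ such that every trace of $K$ satisfies $\varphi^W$.*

*Proof.* By Theorem 7, it suffices to turn an arbitrary witness $V$ for $\mathrm{Traces}(K)$ into a canonical one. Let $R_1,\dots,R_m$ be the relations of $V$.

There is a stretching $e$ such that, for every $i$, whether $\pi(e(\bar u))\in R_i$ depends only on the shape of the tuple of names $\bar u$. To find it, apply Lemma 4 to $R_1$ to get $e_1$. Then apply it to the preimage of $R_2$ under $\pi\circ e_1$ to get $e_2$, and so on. Put $e=e_1\circ\dots\circ e_m$. Later steps do not disturb earlier ones, because stretchings preserve shapes.

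Define $\eta\colon D\to D$ by $\eta(\pi(u))=\pi(e(u))$. Equality has a canonical preimage, so $\eta$ is well defined and injective. The other relations have canonical preimages too, so $\eta$ is an embedding.

Put $S_i=\eta^{-1}(R_i)$. Then $\pi(\bar u)\in S_i$ iff $\pi(e(\bar u))\in R_i$, so $S_i$ is canonical. Since $\eta(S_i)\subseteq R_i$, heredity shows that $S_i$ belongs to the atom for which $R_i$ was chosen. Let $W$ be $V$ with each $R_i$ replaced by $S_i$.

If $t\in\mathrm{Traces}(K)$, then $\eta(t)\in\mathrm{Traces}(K)$, so $\eta(t)\models\varphi^V$. At every position, each test of $\varphi^W$ has the same value on $t$ as the corresponding test of $\varphi^V$ has on $\eta(t)$. Hence $t\models\varphi^W$. ∎

## 5 Computational Properties

We now prove the main result.

**Theorem 12.** *Fix a tree-presented data domain $\mathbb D$ and a finite set $\mathcal H$ of hereditary atoms. The model checking problem of $\mathrm{TeamLTL}^l(\mathrm{Den}\cup\mathcal H)$ over $\mathbb D$ is*

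1. *NEXPTIME-complete, with hardness already for non-recursive programs and formulae of the form $\mathsf F\,\mathrm{dep}(\bar y;b)$;*
2. *EXPTIME-complete if the arity of atoms is bounded by a constant;*
3. *PSPACE-complete if, in addition, programs are non-recursive.*

By Theorem 11, the task is to check a given canonical witness. A cycle in the finite graph of shapes need not yield an infinite run, since it may, for example, decrease a natural number. We first identify loops that can be repeated.

Let $u=(\sigma,\bar s)$ and $v=(\sigma,\bar s')$ have the same shape, with critical levels $\ell_1<\dots<\ell_r$ and $\ell_1'<\dots<\ell_r'$. The pair $(u,v)$ is *expanding* if there is $p\in\{0,\dots,r\}$ such that

- (a) if $p>0$, the columns of $\bar s$ and $\bar s'$ coincide at all levels up to and including $\ell_p$, and
- (b) if $p<r$, then $\ell'_{p+1}>\ell_r$.

Condition (a) says that, for every row $j$, either $s_j=s_j'$ or $|s_j\sqcap s_j'|>\ell_p$. Both conditions are thus preserved and reflected by stretchings. Hence the set of expanding pairs is canonical.

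**Lemma 13.** *Consider tagged tuples of a fixed length, with tags from a fixed finite set.*

1. *Every infinite sequence $u_1,u_2,\dots$ contains an expanding pair $(u_i,u_j)$ with $i<j$.*
2. *If a binary relation $E$ is closed under stretchings and contains an expanding pair $(u,v)$, then there is an infinite $E$-path from $u$.*

*Proof.* (1) Pass to a subsequence of constant shape. Let $p$ be maximal such that infinitely many of its matrices share the initial part $w_1c_1\cdots w_pc_p$, and keep only those. If $p=r$, any two members form an expanding pair.

If $p<r$, the $(p+1)$st critical level is unbounded among them. Otherwise there would be only finitely many initial parts up to $c_{p+1}$, contradicting maximality. Take the first member, and a later one whose $(p+1)$st critical level exceeds all critical levels of the first.

(2) Let $w_i$ and $w_i'$ be the blocks of $u$ and $v$. Whether a level is critical depends only on the columns up to that level. So (a) gives $w_i=w_i'$ for $i\le p$.

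For each $i>p$, append $w_i$ to the block $w_i'$ of $v$. By (b), all insertions are to the right of level $\ell_r$. By Lemma 1, the result is $g(v)$ for a stretching $g$ that fixes all strings of length at most $\ell_r$. Thus $g(u)=u$, and $(u,g(v))\in E$.

The blocks of $g(v)$ are $w_i$ for $i\le p$ and $w_i'w_i$ for $i>p$. By Lemma 1 again, $g(v)=h(u)$ for a stretching $h$. So $(u,h(u))\in E$, and hence $(h^j(u),h^{j+1}(u))\in E$ for all $j$. ∎

**Lemma 14.** *Fix a tree-presented data domain. Given $K$, $\varphi$ and a canonical witness $W$ described by tables, one can decide whether some trace of $K$ violates $\varphi^W$ in time exponential in $|K|+|\varphi|$. For non-recursive $K$, polynomial space in addition to the tables suffices.*

*Proof.* **The product.** Take a Büchi automaton for $\neg\varphi^W$ that reads the truth values of the tests in $\varphi^W$. By [24], we may assume that its states have descriptions of polynomial size, and that its initial states, accepting states and transitions are recognisable in polynomial time.

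A *point* consists of an automaton state and one name for each program variable. We regard it as a tagged tuple. Let $\mathrm{acc}(u)\in\{0,1\}$ indicate whether its automaton state is accepting.

Define relations $\mathrm{Init}$, $\mathrm{Int}$, $\mathrm{Call}$ and $\mathrm{Ret}$ on points by evaluating the four formulae of $K$ through $\pi$. In addition, $\mathrm{Init}$ requires an initial automaton state. The other three require an automaton transition from the current point to the next, reading the test values at the current point. All four relations are canonical. Given the tables, they can be evaluated on a shape in polynomial time.

These relations define a system with a stack of points. Its runs project to runs of $K$, and every run of $K$ can be written with names by fixing one name for each value. So some trace of $K$ violates $\varphi^W$ iff the product has a run with infinitely many accepting points.

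**Finite paths.** For $b\in\{0,1\}$, let $P_b(u,v)$ say that a finite sequence of steps leads from $(u,\varepsilon)$ to some $(v,\gamma)$, where $b$ records whether some step in it starts at an accepting point. Let $Q_b(u,v)$ say the same with $\gamma=\varepsilon$. Decomposing paths at matched and unmatched calls shows that these are the least relations satisfying

$$
\begin{aligned}
&Q_0(u,u),\\
&Q_{\max(b,\mathrm{acc}(v))}(u,z)\ \Leftarrow\ Q_b(u,v),\ \mathrm{Int}(v,z),\\
&Q_{\max(b,c,\mathrm{acc}(v),\mathrm{acc}(v''))}(u,z)\ \Leftarrow\ Q_b(u,v),\ \mathrm{Call}(v,v'),\ Q_c(v',v''),\ \mathrm{Ret}(v'',v,z),\\
&P_b(u,v)\ \Leftarrow\ Q_b(u,v),\\
&P_{\max(b,c,\mathrm{acc}(v))}(u,z)\ \Leftarrow\ P_b(u,v),\ \mathrm{Call}(v,v'),\ Q_c(v',z).
\end{aligned}
$$

All these relations are closed under stretchings. A path from the empty stack can be executed on top of any stack, so such paths can be concatenated. In particular, $P_1$ is transitive.

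**Infinite runs.** Every run has infinitely many positions after which the stack never becomes lower, and the initial position is one of them. By cutting at such positions, we see that an accepting run exists iff there is an infinite $P_1$-path from an initial point. By Lemma 13 and transitivity, this holds iff

$$\exists u_0,u,v\colon\quad\mathrm{Init}(u_0),\quad P_1(u_0,u),\quad P_1(u,v),\quad(u,v)\text{ is expanding}.\tag{2}$$

**Passing to shapes.** For a relation $X$ closed under stretchings, let $X^*$ consist of all tuples that have the shape of some member of $X$. We claim the following.

> If finitely many subtuples $\bar z_i$ of a tuple $\bar z$ satisfy $\bar z_i\in X_i^*$, then a single stretching $h$ gives $h(\bar z_i)\in X_i$ for all $i$.

By Corollary 2(2), some stretching maps $\bar z_1$ to the image of a member of $X_1$ under a stretching, and hence into $X_1$. Apply it to all of $\bar z$, and continue with $\bar z_2$, and so on. Conditions already achieved persist by closure under stretchings. The remaining hypotheses persist because shapes are preserved. This proves the claim.

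The claim shows that (2) holds for $P_1$ iff it holds for $P_1^*$. It also shows that the starred relations satisfy the five rules. Indeed, starred premises can be stretched to unstarred ones, and the resulting conclusion has the required shape. Every canonical solution of the rules contains $P_b$ and $Q_b$, and hence $P_b^*$ and $Q_b^*$. So the starred relations form the least canonical solution.

This solution can be computed by saturation on shapes. A rule involves at most five points, and hence $N=O(k)$ strings, where $k$ is the number of program variables. Every shape of $N$ strings is represented by strings shorter than $2N$. So there are exponentially many rule instances to consider, each of polynomial size. Thus (2) is decidable in exponential time.

If $K$ is non-recursive, then $P_b=Q_b$, and only the first two rules generate $Q_b$. Membership in $P_1^*$ is then a reachability question in a graph whose vertices have polynomial size and whose edges are decidable in polynomial space. Savitch's theorem gives the space bound. ∎

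*Proof of Theorem 12.* For the upper bounds, guess a side of each $\sqcup$. For each occurrence of an $n$-ary atom $A$, guess a set of shapes of $n$-tuples of names. Such a table has size $2^{O(n^2)}$. Perform three checks.

- Each table describes a relation $R$ on $D$. That is, two tuples of names with the same value are both included or both excluded. To test this, enumerate the shapes of $2n$ names.
- The relation $R$ belongs to $A$. For a denial atom $\delta(\bar y_1,\dots,\bar y_m)$, enumerate the shapes of $mn$ names. For $A\in\mathcal H$, the finite list of canonical members of $A$ is built into the algorithm.
- No trace of $K$ violates $\varphi^W$, where $W$ is the guessed witness. This is Lemma 14.

By Theorem 11, some guess passes iff $\mathrm{Traces}(K)\models\varphi$. This gives NEXPTIME. If arities are bounded, the tables have constant size. All guesses can then be enumerated, and the first two checks performed, in polynomial space. Lemma 14 gives the upper bounds in items 2 and 3.

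By Theorem 7, model checking a formula without atoms and $\sqcup$ is classical LTL model checking. That problem is PSPACE-hard for Kripke structures [21] and EXPTIME-hard for pushdown systems [2].

For the lower bound in item 1, we reduce from succinct 3SAT, which is NEXPTIME-complete [17, Chapter 20]. An instance is a circuit that receives the binary number of a clause and some $j\in\{1,2,3\}$. It returns the binary index $\bar y$ of the variable in the $j$th literal, and the value $b$ that makes this literal true.

Our program uses only propositions. It guesses a clause number, keeps it fixed, and cycles through $j=1,2,3$. It has one proposition for each gate, constrained to hold the correct value in every state. By (1), its traces satisfy $\mathsf F\,\mathrm{dep}(\bar y;b)$ iff the instance is satisfiable. ∎

Note that the algorithm uses only finitely much information about $\mathcal H$. This is why its members need no effective description.

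## 6 Limits of Decidability

We first consider atoms that are not downward closed. Functional dependencies are known to allow the simulation of counters in data-aware verification [7]. The additional atom lets us demand that such a simulation exists.

**Theorem 15.** *Let $\mathbb D$ be any data domain and $A$ an atom. Suppose there are finite relations $R'\subseteq R$, all of whose entries are constants, with $R\in A$ and $R'\notin A$. Then model checking $\mathrm{TeamLTL}^l(\mathrm{dep},A)$ over $\mathbb D$ is undecidable, even for a fixed formula and non-recursive programs.*

*Proof.* By removing tuples one at a time, we may assume that $R=R'\cup\{\bar r\}$. Let $M$ be a deterministic two-counter machine, started with both counters zero. We construct a program with two kinds of traces.

*Base traces* have $p=1$ and $\bar z\in R'$, and never change state. Every tuple of $R'$ occurs.

*Machine traces* have $p=0$ and $\bar z=\bar r$. They store an instruction of $M$ and two variables $n_1,n_2$, both initially $0$. In every state they also guess values $x,y$ with $y\ne0$. Instructions are executed as follows.

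- An increment of counter $i$ requires $x=n_i$ and sets $n_i$ to $y$.
- A zero test checks whether $n_i=0$.
- A decrement, performed only when $n_i\ne0$, requires $y=n_i$ and sets $n_i$ to $x$.
- The halting instruction, marked by the proposition $\mathit{halt}$, loops.

Let

$$\psi=\mathsf G\big(\mathrm{dep}(x;y)\land\mathrm{dep}(y;x)\big)\land\mathsf F\,\mathit{halt},\qquad\varphi=\neg p\lor\big(A(\bar z)\land(p\lor\psi)\big).$$

Suppose $M$ halts. Choose distinct values $a_0=0,a_1,a_2,\dots$ Take the machine trace that represents the counter value $j$ by $a_j$ and uses only pairs $(x,y)=(a_j,a_{j+1})$. Its singleton satisfies $\psi$. Put this trace and all base traces on the right of the outer disjunction, and all other traces on the left. This split satisfies $\varphi$.

Conversely, suppose $\varphi$ holds. The right part of the outer split contains all base traces. Since $R'\notin A$, it also contains a machine trace $t$, which must lie in a team satisfying $\psi$. By Theorem 7, $t$ reaches $\mathit{halt}$, and its pairs $(x,y)$ form a partial injection $g$. Moreover, $0$ is not in the range of $g$.

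The values $a_j=g^j(0)$ are therefore distinct as long as they are defined. By induction along $t$, the variable $n_i$ holds $a_j$ whenever counter $i$ of $M$ holds $j$. Increments are correct because $g$ is a function, decrements because it is injective, and zero tests because the $a_j$ are distinct. Hence $M$ halts. ∎

For the usual atoms, the constants $0$ and $1$ suffice:

- For inclusion $x\subseteq y$, take $R=\{(0,1),(1,0)\}$ and remove one tuple.
- For independence, which says that the relation is a Cartesian product, take $R=\{0,1\}^2$ and remove one tuple.
- For nonemptiness, take $R=\{0\}$ and $R'=\emptyset$.

Nonemptiness is the Boolean negation of $\bot$. So a single Boolean negation outside all temporal operators already causes undecidability. Over propositions, that use of negation is decidable [12].

Finally, Theorem 12 covers $\mathbb N$, $\mathbb Z$ and $\mathbb Q$, but not $\mathbb R$. There the answer can depend on set theory.

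**Theorem 16.** *There is a non-recursive program $K$ over $(\mathbb R,=,0,1)$ such that $\mathrm{Traces}(K)\models\mathsf F\,\mathrm{dep}(\bar y;b)$ iff the continuum hypothesis holds.*

*Proof.* Sierpiński [20] proved that the continuum hypothesis is equivalent to the following statement: $\mathbb R^3$ is a union of sets $E_1,E_2,E_3$ such that every line parallel to the $i$th axis meets $E_i$ in finitely many points.

Let $\bar y$ consist of two propositions and three data variables. The function $g$ in (1) then encodes three sets $E_i\subseteq\mathbb R^3$ and a function $o\colon\mathbb R^2\to\{0,1\}$. The traces of $K$ list two kinds of clauses.

- For each $P\in\mathbb R^3$, there is the clause $P\in E_1\lor P\in E_2\lor P\in E_3$.
- For each $i$, each line $L$ parallel to the $i$th axis, each $c\in\{0,1\}$ and each restless sequence $(a_j)$, there is the clause
$$\bigvee_j\big(L(a_j)\notin E_i\ \lor\ o(a_j,a_{j+1})=c\big),$$
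where $L(a)$ is the point of $L$ with $i$th coordinate $a$.

Finitely many variables suffice. For the second kind, the program stores $i$, $c$, the two fixed coordinates of $L$, and the current pair $a_j,a_{j+1}$.

Given Sierpiński's sets, let $o$ be the characteristic function of $<$. A restless sequence within a finite set has both an ascent and a descent, so all clauses hold.

Conversely, suppose all clauses hold. Then the $E_i$ cover $\mathbb R^3$. Suppose a line $L$ parallel to the $i$th axis met $E_i$ in infinitely many points. Ramsey's theorem would give distinct $a_0,a_1,\dots$ with all $L(a_j)\in E_i$ and with $o(a_j,a_{j+1})$ constant. The clause for the other value of $c$ would then fail. ∎

## 7 Conclusion

Under set semantics, asynchronous TeamLTL with dependence atoms has a decidable model checking problem for recursive programs over tree-presented data. The semantics allows all second-order choices to be made at once, and Milliken's theorem reduces them to finitely many candidates. The lower bounds in Theorem 12 use only propositions, so infinite data does not raise the complexity for these symbolically given programs. Three questions remain open.

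- Is model checking with data-valued dependence atoms decidable under multiset semantics, where Theorem 7 fails?
- Is it decidable with inclusion atoms but without dependence atoms?
- Does decidability extend to every countable homogeneous structure that is defined by finitely many forbidden substructures and has finite big Ramsey degrees?

## A Appendix

*Proof of Lemma 1.* (1) Let $\bar s$ have shape $c_1\cdots c_r$, and let $\ell$ be a level in its $i$th block. Row $j$ has $\#$ at level $\ell$ iff $|s_j|\le\ell$. As $|s_j|$ is critical, this holds iff the row has a $\#$ in $c_1\cdots c_{i-1}$. If two rows differ at level $\ell$, their first difference is at a critical level below $\ell$. So they differ in $c_1\cdots c_{i-1}$. Hence the column at level $\ell$ is $i$-neutral.

Conversely, take a word $w_1c_1\cdots w_rc_r$ with neutral blocks. In a shape, a $\#$ is followed in its row only by $\#$, and $c_r$ is the only column consisting entirely of $\#$. Neutral columns preserve both properties. So the word is the matrix of a tuple.

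For two rows, possibly the same, the length of their common prefix is the level of the first column in which they differ or contain $\#$. By neutrality, this column is the first $c_i$ with that property, whatever the blocks are. Since $c_1\cdots c_r$ is a shape, every $c_i$ arises in this way. So the critical columns are exactly $c_1,\dots,c_r$.

(2) By composition, it suffices to insert one $i$-neutral column $\gamma$ into the $i$th block. Let $m$ be the level of the new column. Then $\ell_{i-1}<m\le\ell_i$, where $\ell_0=-1$.

The strings $s_j$ of length at least $m$ are exactly those with $\gamma_j\ne\#$. If two of them share their prefix of length $m$, they agree in $c_1\cdots c_{i-1}$, and hence in $\gamma$. So there is a function $\beta\colon\{0,1\}^m\to\{0,1\}$ that maps the length-$m$ prefix of each such $s_j$ to $\gamma_j$. Define

$$h(s)=s\quad\text{if }|s|<m,\qquad\qquad h(vs)=v\,\beta(v)\,s\quad\text{if }|v|=m.$$

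This is a stretching, with $\lambda(\ell)=\ell$ for $\ell<m$ and $\lambda(\ell)=\ell+1$ otherwise. It performs the required insertion on $\bar s$ and fixes all strings shorter than $m$. ∎
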